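\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\free}{\mathrm{free}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1\Bigr\rVert}

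\title{Strong Universality for Infinitely Many Colors:\\
Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One iid array indexed by unordered pairs generates a transpose-correlated
random matrix for every function, or color, that is applied to its atoms.  We
determine exactly when these matrices are strongly approximated by their free
Gaussian model simultaneously over a class of colors.  For a fixed class, this
happens almost surely if and only if the envelope has a finite fourth moment
and the empirical means of $N$ samples converge uniformly at rate
$o(N^{-1/4})$.  For uniformly square-integrable classes that vary with the
dimension, it happens in probability if and only if row lengths and fixed
bilinear forms converge uniformly.  Arbitrary bounded deterministic companions
and entrywise masks are allowed.  In particular, the span of $D$ independent
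Wigner matrices with entry $\xi$ converges strongly, uniformly on its unit
sphere, exactly when $D=o(n)$ and $n^2D\,\PP\{|\xi|>\eps\sqrt n\}\to0$ for all
$\eps>0$.  The main tool is an extension of Seginer's two-sided norm estimate
to iid entries in any separable Banach space, with a universal constant and no
moment assumption beyond integrability.
\end{abstract}

\noindent\textit{2020 Mathematics Subject Classification.} 60B20, 46L54, 60B11.

\noindent\textit{Keywords.} Strong convergence; fourth moment; empirical
processes; Seginer's theorem; transpose correlation.

\section{Introduction}

A strong convergence theorem computes the norm of a polynomial in finitely many
random matrices, which have to be named before the randomness is drawn.  Yet a
single array $(\omega_{ij})_{i<j}$ of iid atoms carries infinitely many
matrices.  Each centered function $f=(f_+,f_-)$ produces a matrix $X_n(f)$ with
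$n^{-1/2}f_+(\omega_{ij})$ in position $(i,j)$ and $n^{-1/2}f_-(\omega_{ij})$
in position $(j,i)$.  The map $f\mapsto X_n(f)$ is a matrix-valued empirical
process, and free probability supplies a semicircular model for the whole
process.  We ask over which classes of functions the model predicts all
polynomial norms at once.  For such a class, no choice of matrices can create
an outlier, even if it is made after inspecting the array.

Xiang and Zhang \cite{XZ26} call the functions $f$ colors.  They prove strong
universality under a fourth moment for finitely many colors, with arbitrary
dependence among the colors and orientations of one atom.  They leave open the
case of a growing number of colors, and they point to a dimension-free
stability estimate as the missing input for general entrywise profiles.  With
infinitely many colors, moments alone no longer decide the question.  Take
atoms uniform in $[0,1]^k$ and the class of centered $1$-Lipschitz functions.
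All entries are bounded, but we shall see that uniform strong convergence holds
for $k\leq3$ and fails for $k\geq4$.

\subsection*{Main contribution}

For a fixed class $\cF$ bounded in $L^2$, we prove that almost-sure uniform
strong convergence is equivalent to the two conditions
\[
 \E\sup_{f\in\cF}|f(\omega)|^4<\infty,
 \qquad
 N^{-3/4}\sup_{f\in\cF}\Bigl|\sum_{k\leq N}f(\omega_k)\Bigr|\longrightarrow0
 \quad\text{in probability}.
\]
The first is the Bai--Yin condition for the envelope.  The second is automatic
for finitely many colors, and it is the only new obstruction.  For classes that
depend on $n$, the criterion involves only row lengths and the forms
$\langle u,X_n(f)v\rangle$ with deterministic $u,v$.  It gives the exact
relation between the tail of the entries and the admissible number of
independent colors.

Both criteria rest on a nonasymptotic theorem.  If $V_{ij}$ are iid centered
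vectors in a Banach space and $u,v$ range over the Euclidean unit ball, then
\begin{equation}
 \E\sup_{u,v}\Norm{\sum_{i,j\leq n}u_iv_jV_{ij}}
 \asymp
 \E\max_i\sup_v\Norm{\sum_jv_jV_{ij}}
 +\sup_{u,v}\E\Norm{\sum_{i,j}u_iv_jV_{ij}}
 \label{eq:intro}
\end{equation}
with universal constants.  This controls the truncation errors of all colors
together, at no cost in their number.

\subsection*{Relation to previous work}

The fourth-moment threshold for one Wigner matrix is due to Bai and Yin
\cite{BY88}.  Strong convergence of finite tuples goes back to Haagerup and
Thorbj\o rnsen \cite{HT05}, and was obtained under a fourth moment in
\cite{And13,BC17,XZ26}.  The inequalities of \cite{BBvH23,BvH24,BCSvH24} cover
a single bounded tuple with any profile, and we use them for that purpose.  In
our setting they give a failure probability $e^{-cn^{1/4}}$ at fixed accuracy,
which is too large for the $e^{o(n)}$ tuples that we must treat.  For Gaussian
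matrices, uniformity over $e^{o(n)}$ tuples follows from Gaussian
concentration, and the same scale governs the results on large matrix
coefficients in \cite{Pis14,CGvH24}.  We know of no earlier necessary and
sufficient condition for an infinite or growing class of dependent colors.

For real entries, \eqref{eq:intro} is Seginer's theorem \cite{Seg00}; its
Gaussian prototype is Chevet's inequality \cite{Che78}.  Scalar extensions to
other operator norms and to weighted entries include \cite{LS24,Mel26}.  The
closest vector-valued results concern injective norms of tensors with
independent entries \cite{LP26,ZZ26,LL26}.  In particular, Lin and Lu
\cite{LL26} compare the norm of an iid tensor with its largest fiber.  In those
works the coordinates of $V_{ij}$ are independent.  In \eqref{eq:intro} both
their joint law and the norm are arbitrary, and the second term can dominate.

\subsection*{Proof strategy}

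Seginer's proof computes traces of high powers, which have no analogue for
vector entries.  We use a net and separate light from heavy positions, as do
Kahn and Szemer\'edi \cite{FKS89}.  The heavy positions are selected by a rule
that reads the entries one at a time.  This rule is a sequential variant of
Talagrand's inequalities in \cite[Sections~2.3 and~3]{Tal95}; see \cite{EMM20}
for the online view of concentration.  Decisions about the large coordinates of
$u,v$ do not depend on the location of the small ones, so all scales can be
handled without a logarithmic loss.

With \eqref{eq:intro} and the entropy argument of Gin\'e and Zinn \cite{GZ84},
we approximate the whole class in operator norm by $e^{o(n)}$ bounded colors.
Marton's coupling \cite{Mar86} then gives concentration at rate $e^{-cn}$ for
polynomial norms, although these are not convex functions of the entries.  A
union bound finishes the argument.

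Section~\ref{sec:model} states the results, and Section~\ref{sec:seginer}
proves \eqref{eq:intro}.  Section~\ref{sec:bounded} treats bounded colors.
The two criteria are proved in Sections~\ref{sec:removal}
and~\ref{sec:nested} and applied in Section~\ref{sec:consequences}.  Quoted
results are stated in Appendix~\ref{app:inputs}.

\section{The many-color model and main results}
\label{sec:model}

Throughout, $\epsilon$ with a subscript denotes independent uniform signs, and
$\tr$ is the normalized trace.  Classes of functions are countable, so that
suprema are measurable.  In the examples we pass tacitly to a dense subclass.

\subsection{Colors, masks, and the free model}

Let $(\omega_{ij})_{i<j}$ be iid with law $\mu$ on an arbitrary measurable
space, and put $\omega_{ji}=\omega_{ij}$.  A \emph{color} is a centered
function $f=(f_+,f_-)\in L^2(\mu;\C^2)$.  A \emph{mask} is a deterministic
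$M\in M_n(\C)$ with $|M_{ij}|\leq1$.  Define
\[
 X_n^M(f)=\frac1{\sqrt n}\sum_{i<j\leq n}
 \bigl(M_{ij}f_+(\omega_{ij})E_{ij}+M_{ji}f_-(\omega_{ij})E_{ji}\bigr).
\]
We omit $M$ when all its entries equal one.  For real centered $g\in L^2(\mu)$,
let $s_{ij}(g)$ be a semicircular family with
$\tau(s_{ij}(g)s_{kl}(h))=\delta_{ik}\delta_{jl}\E gh$, extended
complex-linearly in $g$.  The free model is
\[
 x_n^M(f)=\frac1{\sqrt n}\sum_{i<j\leq n}
 \bigl(M_{ij}E_{ij}\otimes s_{ij}(f_+)+M_{ji}E_{ji}\otimes s_{ij}(f_-)\bigr).
\]
If $X=\sum_\alpha B_\alpha\gamma_\alpha$ with real orthonormal random variables
$\gamma_\alpha$, its free model is
$x=\sum_\alpha B_\alpha\otimes(l_\alpha+l_\alpha^*)$, where the creation
operators satisfy $l_\alpha^*l_\beta=\delta_{\alpha\beta}$.  Hence
\begin{equation}
 \norm x\leq\norm{\E X^*X}^{1/2}+\norm{\E XX^*}^{1/2},
 \qquad\text{and in particular}\quad
 \norm{x_n^M(f)}\leq2\norm f_2.
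 \label{eq:free-bound}
\end{equation}

Apart from its negligible diagonal, the finite-type model of \cite{XZ26} is a
finite sum of masked matrices.  One lets $\omega$ carry an atom for each
ordered pair of types and lets the masks select these pairs.  Suppose instead
that there are no masks and that exchanging $f_+$ with $f_-$ in all colors
preserves their joint covariance.  Then the covariance maps send the identity
to scalars, so $(1-1/n)^{-1/2}x_n(f)$ is a scalar free Gaussian family whose
law does not depend on $n$.

\subsection{Deterministic companions and uniform tests}

A \emph{test} consists of a fixed $M_q(\C)$-valued $*$-polynomial $Q$ in $m+d$
variables, deterministic tuples $A_n\in M_n(\C)^m$ with uniformly bounded
norms, and masks $M_{1,n},\ldots,M_{d,n}$.  The companions and masks need not
converge.  For $\mathbf f=(f_1,\ldots,f_d)$ put
\[
 Q_n(\mathbf f)=Q\bigl(A_n,X_n^{M_{1,n}}(f_1),\ldots,X_n^{M_{d,n}}(f_d)\bigr),
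\]
and define $Q_n^\free(\mathbf f)$ in the same way from $A_n\otimes\one$ and the
free model.  The error of the test is
\[
 \Delta_n(\mathbf f)=
 \bigl|\norm{Q_n(\mathbf f)}-\norm{Q_n^\free(\mathbf f)}\bigr|
 +\bigl|\tr Q_n(\mathbf f)-(\tr\otimes\tau)Q_n^\free(\mathbf f)\bigr|.
\]
We call classes $\cF_n$ \emph{uniformly strong}, almost surely or in
probability, if for every test
$\sup_{\mathbf f\in\cF_n^d}\Delta_n(\mathbf f)\to0$ in that mode.

\subsection{Main theorems}

\begin{theorem}[Nested arrays]
\label{thm:nested}
Let all matrices be built from one infinite array.  Let $\cF$ be a class of
colors bounded in $L^2$, with envelope $\Phi=\sup_{f\in\cF}|f|$.  The following
are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cF$ is uniformly strong almost surely.
\item For some constant $B$,
$\sup_{h\in\cF\cup(\cF-\cF)}\bigl(\norm{X_n(h)}-B\norm h_2\bigr)_+\to0$ almost
surely.
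\item $\E\Phi^4<\infty$ and, for iid $\omega_k$ with law $\mu$,
\begin{equation}
 N^{-3/4}\sup_{f\in\cF}\Bigl|\sum_{k\leq N}f(\omega_k)\Bigr|
 \longrightarrow0\quad\text{in probability}.
 \tag{M}\label{eq:M}
\end{equation}
\end{enumerate}
The equivalence remains true if \textup{(a)} and \textup{(b)} are read in
probability and $\E\Phi^4<\infty$ is replaced by $t^4\mu\{\Phi>t\}\to0$ as
$t\to\infty$.
\end{theorem}

In the next theorem the law $\mu_n$ and the class $\cF_n$ depend on $n$.  Write
\[
 \Phi_n=\sup_{f\in\cF_n}|f|,\qquad
 \Psi_n=n^{-1/2}\max_{i<j\leq n}\Phi_n(\omega_{ij}).
\]

\begin{theorem}[Triangular arrays]
\label{thm:triangular}
Assume that
\begin{equation}
 \kappa(K):=\sup_n\sup_{f\in\cF_n}\E|f|^2\one_{\{|f|>K\}}\longrightarrow0
 \qquad(K\to\infty).
 \tag{U}\label{eq:U}
\end{equation}
Then $(\cF_n)$ is uniformly strong in probability if and only if both of the
following hold in probability:
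\begin{gather}
 \max_{i\leq n}\sup_{f\in\cF_n}
 \Bigl|\frac1n\sum_{j\neq i}|f(\omega_{ij})|^2-\norm f_2^2\Bigr|
 \longrightarrow0,
 \tag{R}\label{eq:R}\\
 \sup_{f\in\cF_n}|\langle u_n,X_n(f)v_n\rangle|\longrightarrow0
 \quad\text{for all deterministic unit vectors }u_n,v_n.
 \tag{W}\label{eq:W}
\end{gather}
In that case $\Psi_n\to0$ in probability.
\end{theorem}

For a finite family $(y_e)$ in a separable real Banach space $\BB$, put
\[
 |(y_e)|_{\rm w}=\sup_{\sum a_e^2\leq1}\Norm{\sum_ea_ey_e}
 =\sup_{\varphi}\Bigl(\sum_e\varphi(y_e)^2\Bigr)^{1/2}.
\]
Here and below, $\varphi$ ranges over the unit ball of $\BB^*$.

\begin{theorem}[Seginer's theorem in Banach spaces]
\label{thm:seginer}
Let $(V_{ij})_{i,j\leq n}$ be iid, integrable and centered in $\BB$.  With
$u,v$ ranging over the unit ball of $\R^n$, set
\[
 \rho=\E\max_{i\leq n}|(V_{ij})_{j\leq n}|_{\rm w},\qquad
 w=\sup_{u,v}\E\Norm{\sum_{i,j}u_iv_jV_{ij}}.
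\]
Then, for a universal constant $C$,
\[
 \max\{\rho,w\}\leq\E\sup_{u,v}\Norm{\sum_{i,j}u_iv_jV_{ij}}\leq C(\rho+w).
\]
\end{theorem}

\section{The norm estimate for vector-valued entries}
\label{sec:seginer}

Constants in this section are universal.

\subsection{Sequential deletion}

Consider sequences $(B_1,\ldots,B_N)$ of finite multisets.  A measurable family
$\cD$ of such sequences is \emph{hereditary} if it is closed under deleting
points.

\begin{lemma}[Deletion lemma]
\label{lem:deletion}
Let $Y_1,\ldots,Y_N$ be independent, and let $\lambda_1,\ldots,\lambda_N$ be
positive integers.  Let $\widetilde B_e$ consist of $\lambda_e$ copies of
$Y_e$, all copies being independent.  Suppose that $\cD$ is hereditary and
$p=\PP\{(\widetilde B_e)_e\in\cD\}>0$.  Then there are decisions
$\delta_e=\delta_e(Y_1,\ldots,Y_e)\in\{0,1\}$ with the following properties.
If $K_e=\{Y_e\}$ for $\delta_e=0$ and $K_e=\emptyset$ for $\delta_e=1$, then
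\[
 (K_1,\ldots,K_N)\in\cD,\qquad \E\prod_e\lambda_e^{\delta_e}\leq1/p.
\]
\end{lemma}

\begin{proof}
Put
$h_e(B_1,\ldots,B_e)=
\PP\{(B_1,\ldots,B_e,\widetilde B_{e+1},\ldots,\widetilde B_N)\in\cD\}$.
Suppose that $K_{<e}$ has been chosen with $h:=h_{e-1}(K_{<e})>0$, and write
\[
 \lambda=\lambda_e,\qquad h'=h_e(K_{<e},\emptyset)\geq h,\qquad
 g(y)=h_e(K_{<e},\{y\})\leq h'.
\]
Delete $Y_e$ exactly when $g(Y_e)<h'/\lambda$.  Then $h_e(K_{\leq e})>0$.  The
function $G=\max\{g,h'/\lambda\}$ takes values in $[h'/\lambda,h']$, and
$\lambda^{\delta_e}/h_e(K_{\leq e})=1/G(Y_e)$.

Condition on the past, and let $G_0,\ldots,G_\lambda$ be independent copies of
$G(Y_e)$.  Heredity gives $h\leq\E\min_{1\leq k\leq\lambda}G_k$, whence
\[
 h\,\E\frac1{G(Y_e)}\leq\E\frac{\min_{1\leq k\leq\lambda}G_k}{G_0}.
\]
Average the last ratio over the $\lambda+1$ choices of the variable that plays
the role of $G_0$.  Let $t\in[1,\lambda]$ be the second smallest value divided
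by the smallest.  One choice gives $t$, and each of the others gives at most
$1/t$.  The average is at most $(t+\lambda/t)/(\lambda+1)\leq1$.

Thus $\prod_{k\leq e}\lambda_k^{\delta_k}/h_e(K_{\leq e})$ is a supermartingale
starting at $1/p$.  Finally, $h_N$ is the indicator of $\cD$, and it is
positive at $(K_1,\ldots,K_N)$.
\end{proof}

\subsection{Flags and profiles}

The lower bound in Theorem~\ref{thm:seginer} is immediate.  For the upper bound
we may assume that $n=2^L$, since doubling $n$ increases $\rho$ and $w$ by a
factor of at most four.

A \emph{flag} is an ordered partition $(I_0,\ldots,I_L)$ of $[n]$ with
$|I_0|=1$ and $|I_a|=2^{a-1}$ for $a\geq1$.  A \emph{profile} is a nonnegative
sequence $(\alpha_0,\ldots,\alpha_L)$ such that every $2^a\alpha_a^2$ is a
multiple of $1/(L+1)$ and
\begin{equation}
 \sum_a2^a\alpha_a^2\leq6.
 \label{eq:profile}
\end{equation}
There are at most $2^{7(L+1)}$ profiles.  Every unit vector $u$ admits a flag
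and a profile with $|u_i|\leq\alpha_a$ on $I_a$.  Indeed, sort the coordinates
by decreasing modulus.  For $a\geq1$ we have
$2^a\max_{I_a}u_i^2\leq4\sum_{I_{a-1}}u_i^2$, so
$\sum_a2^a\max_{I_a}u_i^2\leq5$, and it remains to round up.

A \emph{configuration} consists of two flags $I,J$ and two profiles
$\alpha,\beta$.  A position $e\in I_a\times J_b$ has \emph{type} $(a,b)$,
\emph{level} $a\vee b$, and \emph{weight} $m_e=\alpha_a\beta_b$.  Note that
$\sum_em_e^2\leq36$.  List the $n^2$ positions by increasing level, then by
type, then lexicographically.  The resulting list of types is the same for all
configurations.

The \emph{$k$-prefix} of a configuration is $(\alpha,\beta,(I_a,J_a)_{a\leq
k})$.  It determines the positions of level at most $k$ and their order.  Put
$\ell_k=L-k+1$.  We have $\log\binom n{|I_a|}\leq2^{a+1}\ell_a$,
$\sum_{a\leq k}2^a\ell_a\leq2^{k+2}\ell_k$ and $L+1\leq2^k\ell_k$.  Therefore
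\begin{equation}
 \#\{k\text{-prefixes}\}\leq\exp(C_02^k\ell_k).
 \label{eq:prefixes}
\end{equation}

\subsection{Two deletion rules}

For each configuration we apply Lemma~\ref{lem:deletion} twice to the entries
$V_e$, read in the order above.  A \emph{group} is a family of at most $n$
independent copies of $V_{11}$.  For an integer $s$, the maximum of
$|\cdot|_{\rm w}$ over at most $sn$ independent groups has mean at most
$s\rho$.

\paragraph{First rule.}
Take $\lambda_e=2$.  Sort the positions by decreasing weight, breaking ties by
their place in the list, and cut them into consecutive sets $H_1,\ldots,H_n$ of
size $n$.  Comparing each set with its predecessor gives
$\sum_{s\geq2}\max_{H_s}m_e^2\leq36/n$.  Let $\cD_1$ consist of the sequences
$(B_e)$ such that, for all $\varphi$,
\begin{equation}
\begin{gathered}
 \sum_{e\in H_1}\sum_{y\in B_e}\varphi(y)^2\leq C\rho^2,\qquad
 \sum_{e\notin H_1}\sum_{y\in B_e}m_e^2\varphi(y)^2\leq\frac{C\rho^2}n,\\
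 \E_\epsilon\Norm{\sum_e\sum_{y\in B_e}\epsilon_{e,y}m_ey}\leq Cw.
\end{gathered}
\label{eq:D1}
\end{equation}
This family is hereditary.  As a condition on the list, it depends only on the
profiles.  For $(\widetilde B_e)$, each $H_s$ carries two groups, so the first
two bounds hold when all $2n$ groups have $|\cdot|_{\rm w}\leq8\rho$.  The
weights are products of two vectors of length at most $\sqrt6$.  By
symmetrization, the left side of the third bound therefore has mean at most
$24w$.  Markov's inequality gives $p\geq1/2$ for large $C$.  Let $R_1$ be the
set of deleted positions.

\paragraph{Second rule.}
At level $k$ take $\lambda_e=\lambda(k):=2^{\lceil\ell_k/3\rceil}$.  Then
\[
 2^k\lambda(k)^3\leq16n,\qquad\sum_k\ell_k/\lambda(k)\leq C.
\]
Call a type $(a,b)$ \emph{thin} if $2^{a\wedge b}\leq\lambda(a\vee b)$, and
\emph{thick} otherwise.  The thin positions of level $k$ carry at most
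$2^{k+1}\lambda(k)^2\leq32n/\lambda(k)$ copies.  Hence the copies at all thin
positions fit into $C$ groups.  A thick type of level $k$ carries at most
$2^{a\wedge b}2^k\lambda(k)$ copies, and these fit into
$C2^{a\wedge b}/\lambda(k)$ groups.  The total number of groups is at most
$Cn$.

Let $\cD_2$ consist of the sequences such that, for all $\varphi$ and every
thick type $(a,b)$,
\begin{equation}
 \sum_{e\text{ thin}}\sum_{y\in B_e}\varphi(y)^2\leq C\rho^2,\qquad
 \sum_{e\text{ of type }(a,b)}\sum_{y\in B_e}\varphi(y)^2
 \leq C\rho^2\frac{2^{a\wedge b}}{\lambda(a\vee b)}.
 \label{eq:D2}
\end{equation}
This family is hereditary, it is the same for all configurations, and again
$p\geq1/2$ for large $C$.  Let $R_2$ be the set of deleted positions.

\begin{lemma}[Number of deletions]
\label{lem:counts}
Let $N_1(k)$ and $N_2(k)$ count the positions of level $k$ in $R_1$ and $R_2$.
With probability at least $0.99$, for every configuration and every $k$,
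\[
 N_1(k)\leq C2^k\ell_k,\qquad N_2(k)\leq C2^k.
\]
\end{lemma}

\begin{proof}
For one configuration, Lemma~\ref{lem:deletion} and Markov's inequality give
\[
 \PP\{N_1(k)\geq t2^k\ell_k\}\leq2\cdot2^{-t2^k\ell_k},\qquad
 \PP\{N_2(k)\geq3t2^k\}\leq2\lambda(k)^{-3t2^k}\leq2\cdot2^{-t2^k\ell_k}.
\]
The rules are sequential, so configurations with the same $k$-prefix have the
same $N_1(k)$ and $N_2(k)$.  Take a union bound using \eqref{eq:prefixes}, sum
over $k$, and choose $t$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seginer}}

With probability at least $0.98$, the conclusion of Lemma~\ref{lem:counts}
holds and every row and column of $(V_{ij})$ has
$|\cdot|_{\rm w}\leq200\rho$.  Fix such an array.  We claim that, for every
configuration and every $\varphi$,
\begin{equation}
 \sum_{e\in R_1\cup H_1}m_ez_e\leq C\rho,\qquad z_e:=|\varphi(V_e)|.
 \label{eq:heavy}
\end{equation}
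The positions in $H_1\setminus R_1$, and the thin positions outside $R_2$,
contribute at most $C\rho$.  This follows from Cauchy--Schwarz and the first
bounds in \eqref{eq:D1} and \eqref{eq:D2}.  For the remaining positions we
treat the types with $a\leq b$; the others are handled by exchanging rows and
columns.  The row bound and \eqref{eq:profile} give
\[
 \sum_{e\in R_2,\ a\leq b}\alpha_a\beta_bz_e
 \leq\Bigl(\sum_bN_2(b)\beta_b^2\Bigr)^{1/2}
     \Bigl(\sum_a\alpha_a^2\sum_{i\in I_a}\sum_jz_{ij}^2\Bigr)^{1/2}
 \leq C\rho.
\]
By the second bound in \eqref{eq:D2}, the thick positions in
$R_1\setminus R_2$ with $a\leq b$ contribute at most
\[
 \Bigl(\sum_b\frac{N_1(b)\beta_b^2}{\ell_b}\Bigr)^{1/2}
 \Bigl(C\rho^2\sum_{a\leq b}2^a\alpha_a^2\frac{\ell_b}{\lambda(b)}\Bigr)^{1/2}
 \leq C\rho.
\]
This proves \eqref{eq:heavy}.

Now let $u,v$ belong to a $1/4$-net of the sphere with at most $9^n$ points,
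and choose a configuration with $|u_iv_j|\leq m_{ij}$.  Consider the Rademacher
sum
\[
 \sum_{(i,j)\notin R_1\cup H_1}\epsilon_{ij}u_iv_jV_{ij}.
\]
By contraction and \eqref{eq:D1}, its expected norm is at most $Cw$ and its
weak variance is at most $C\rho^2/n$.  By \eqref{eq:rademacher}, its norm
exceeds $C'(w+\rho)$ with probability at most $0.01\cdot81^{-n}$.  Add
\eqref{eq:heavy} and take a union bound over the net.  The supremum over all
$u,v$ is at most twice the maximum over the net, so
\[
 \PP\Bigl\{\sup_{u,v}\Norm{\sum_{i,j}\epsilon_{ij}u_iv_jV_{ij}}
 >C(\rho+w)\Bigr\}\leq0.03<\frac1{24}.
\]
Since $\E\max_e\norm{V_e}\leq\rho$, the Hoffmann-J\o rgensen inequality
\eqref{eq:HJ} bounds the mean of this supremum by $C(\rho+w)$.  Symmetrization
removes the signs.\qed

\section{Exponential universality for bounded colors}
\label{sec:bounded}

\subsection{Concentration without convexity}

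For a tuple $Y=(Y_1,\ldots,Y_d)$ of matrices, write
$\norm Y_*=\max_s\norm{Y_s}$.

\begin{lemma}
\label{lem:concentration}
Let $(\xi_{ij})_{i<j\leq n}$ be independent vectors in $\C^{2d}$ with
$|\xi_{ij}|\leq K$.  Let $Y(\xi)$ be the zero-diagonal tuple whose entries at
$(i,j)$ and $(j,i)$ are the coordinates of $n^{-1/2}\xi_{ij}$.  For every
$\eps>0$ there is $c=c(\eps,K,d)>0$ such that every real function $\Lambda$
that is $1$-Lipschitz for $\norm\cdot_*$ satisfies
\[
 \PP\{|\Lambda(Y)-\E\Lambda(Y)|>\eps\}\leq2e^{-cn}.
\]
\end{lemma}

\begin{proof}
Suppose that $\{\Lambda(Y)>\E\Lambda(Y)+\eps\}$ has probability
$e^{-\delta n}$, and let $\xi'$ have the law of $\xi$ conditioned on this
event.  Construct $\xi'$ and $\xi$ one pair $e$ at a time.  At each step,
couple the conditional law of $\xi'_e$ maximally with the law of $\xi_e$.  Let
$t_e$ be the conditional probability that $\zeta_e=\xi'_e-\xi_e$ is nonzero.
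Pinsker's inequality and the chain rule for relative entropy give
$\E\sum_et_e^2\leq\delta n/2$.

For $0<\eta<1/2$, split $\zeta_e=\zeta'_e+\zeta''_e$, where
\[
 \zeta'_e=\one_{\{t_e\leq\eta\}}\bigl(\zeta_e-\E[\zeta_e\mid\text{past}]\bigr).
\]
Then $|\zeta''_e|\leq2Kt_e/\eta$, and the Hilbert--Schmidt bound gives
$\E\norm{Y(\zeta'')}_*\leq2K\sqrt\delta/\eta$.

Put $b^2=4K^2/\log(1/\eta)$.  On $\{t_e\leq\eta\}$ we have
$\E[\exp(|\zeta_e|^2/b^2)\mid\text{past}]\leq2$.  Hence the martingale
differences $\zeta'_e$ are conditionally subgaussian with constant $Cb$.  For
unit $u,v$, the variable $\operatorname{Re}\langle u,Y_s(\zeta')v\rangle$ is
then subgaussian with constant $Cb/\sqrt n$.  A net with $e^{Cn}$ points gives
$\E\norm{Y(\zeta')}_*\leq Cdb$.  Altogether,
\[
 \eps\leq\E\Lambda(Y(\xi'))-\E\Lambda(Y(\xi))
 \leq\frac{CdK}{\sqrt{\log(1/\eta)}}+\frac{2K\sqrt\delta}\eta.
\]
Choose $\eta$ so that the first term is at most $\eps/2$.  This forces
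$\delta\geq c$.  The same argument applies to $-\Lambda$.
\end{proof}

\subsection{Comparison with the free model}

\begin{proposition}
\label{prop:bounded}
Fix a test, $K<\infty$ and $\eps>0$.  There is $c>0$ such that, for all large
$n$ and all colors $f_1,\ldots,f_d$ bounded by $K$,
\[
 \PP\{\Delta_n(\mathbf f)>\eps\}\leq e^{-cn}.
\]
\end{proposition}

\begin{proof}
Let $Y$ be the tuple of masked matrices.  Hoeffding's inequality and a net give
$\PP\{\norm Y_*>C_1t\}\leq de^{-t^2n}$ for $t\geq1$, with $C_1=C_1(K)$.  On the
ball $\norm Y_*\leq C_1$, the functions $\norm Q$, $\operatorname{Re}\tr Q$ and
$\operatorname{Im}\tr Q$ are Lipschitz with a constant independent of $n$.
Extend them from this ball with the same constant.  This changes their means by
$o(1)$, so Lemma~\ref{lem:concentration} gives exponential concentration around
the means.  It remains to show that the means differ from the free values by
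$o(1)$ along an arbitrary sequence of tuples $\mathbf f_n$ bounded by $K$.

Let $Z_n$ be a self-adjoint affine pencil, with fixed matrix coefficients, in
the real and imaginary parts of $(A_n,Y)$.  Its random part has one independent
summand for each unordered pair.  The covariance matrix of its entries is block
diagonal, with blocks of fixed size and entries $O(1/n)$.  In the notation of
Appendix~\ref{app:free}, $R$ and $v$ are $O(n^{-1/2})$ and $\sigma=O(1)$.

By \eqref{eq:moments}, the expected even moments of $Z_n$ differ by $o(1)$ from
those of $Z_n^\free$.  The trace of a word is a fixed finite linear combination
of even moments of pencils, by the polarization in \cite[Appendix~B]{XZ26}.
This settles the traces.

For the norms, realize all sizes on one probability space.  By
\eqref{eq:spectra} with $t=4\log n$ and Borel--Cantelli, almost surely
$d_{\rm H}(\Spec Z_n,\Spec Z_n^\free)\to0$ for all rational pencils.  By
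continuity this holds for all pencils.  Along any free ultrafilter, the random
and free tuples thus define tuples in two $C^*$-ultraproducts with identical
pencil spectra.  The linearization theorem, applied in both directions, shows
that they have the same matrix-valued polynomial norms.  Hence
$\norm{Q_n(\mathbf f_n)}-\norm{Q_n^\free(\mathbf f_n)}\to0$ almost surely.
Concentration transfers this to the means.
\end{proof}

\section{Removal of boundedness and the triangular criterion}
\label{sec:removal}

Put $\varsigma=\sup_n\sup_{f\in\cF_n}\norm f_2$, which is finite under
\eqref{eq:U}.

\subsection{A dimension-free stability estimate}

Let $(\omega'_{ij})_{i,j\leq n}$ be a full iid array with law $\mu_n$.  For a
class $\cG$ of real integrable functions, define
\[
 r_n(\cG)=\E\max_i\sup_{g\in\cG}
 \Bigl(\frac1n\sum_jg(\omega'_{ij})^2\Bigr)^{1/2},\qquad
 w_n(\cG)=\frac1{\sqrt n}\sup_{u,v}\E\sup_{g\in\cG}
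 \Bigl|\sum_{i,j}\epsilon_{ij}u_iv_jg(\omega'_{ij})\Bigr|.
\]
By the Lipschitz contraction principle,
\begin{equation}
 w_n(\psi\circ\cG)\leq2\operatorname{Lip}(\psi)\,w_n(\cG)
 \qquad\text{if }\psi(0)=0.
 \label{eq:contraction}
\end{equation}

\begin{lemma}
\label{lem:stability}
Let $\mathcal H$ be a class of $\C^2$-valued functions whose four real
coordinates lie in $\cG$.  For every mask $M$,
\[
 \E\sup_{h\in\mathcal H}\norm{X_n^M(h-\E h)}
 \leq C\bigl(r_n(\cG)+w_n(\cG)\bigr).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take $\cG$ finite.  Split $h$ and $M$ into real
coordinates and symmetrize.  The contraction principle removes the mask and
completes each triangular array to a square one.  Apply
Theorem~\ref{thm:seginer} in $\ell_\infty(\cG)$ to
$V_{ij}=(\epsilon_{ij}g(\omega'_{ij}))_{g\in\cG}$.
\end{proof}

\subsection{Approximation by subexponentially many bounded colors}

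The next lemma is standard in the theory of empirical processes \cite{GZ84}.
Its hypothesis follows from $w_n(\cB_n)\to0$, by taking $u=e_1$ and $v$
constant.

\begin{lemma}
\label{lem:entropy}
Let $\cB_n$ be classes of real functions bounded by $K$, and suppose that
$\E\sup_{g\in\cB_n}|n^{-1}\sum_{j\leq n}\epsilon_jg(\omega_j)|\to0$.  Put
\[
 U_n=\sup_{g,g'\in\cB_n\cup\{0\}}
 \Bigl|\frac1n\sum_{j\leq n}(g-g')^2(\omega_j)-\norm{g-g'}_2^2\Bigr|.
\]
Then the maximum of $n$ copies of $U_n$, however coupled, tends to zero in
$L^1$.  For every $\eta>0$ and all large $n$, the class $\cB_n$ contains an
$\eta$-net in $L^2$ of cardinality $e^{o(n)}$.  The lemma also holds along a
subsequence.
\end{lemma}

\begin{proof}
Symmetrization and contraction give $\E U_n\to0$.  The bounded differences
inequality gives $\PP\{U_n>\E U_n+t\}\leq e^{-c_Knt^2}$, and the first
assertion follows.  For standard Gaussian variables $\gamma_j$ and any $t>0$,
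contraction gives
\[
 \E\sup_g\Bigl|\frac1n\sum_j\gamma_jg(\omega_j)\Bigr|
 \leq t\,\E\sup_g\Bigl|\frac1n\sum_j\epsilon_jg(\omega_j)\Bigr|
 +K\,\E|\gamma_1|\one_{\{|\gamma_1|>t\}}.
\]
So the left side tends to zero.  We can therefore fix samples for which
$U_n=o(1)$ and $\E_\gamma\sup_g|n^{-1/2}\sum_j\gamma_jg(\omega_j)|=o(\sqrt n)$.
A set that is $\eta$-separated in $L^2$ is then $\eta/2$-separated for this
Gaussian process.  By Sudakov's inequality it has $e^{o(n)}$ elements.
\end{proof}

\begin{proposition}
\label{prop:approximation}
Assume \eqref{eq:U}, \eqref{eq:R} and \eqref{eq:W}, and suppose that $(\Psi_n)$
is uniformly integrable.  Then $\E\Psi_n\to0$.  Moreover, for every $\eps>0$
there are sets $\cN_n$ of colors, bounded by a constant independent of $n$, and
maps $\pi_n:\cF_n\to\cN_n$ such that $\log|\cN_n|=o(n)$ and, for all large $n$
and all masks $M$,
\[
 \sup_{f\in\cF_n}\norm{f-\pi_nf}_2\leq\eps,\qquad
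 \E\sup_{f\in\cF_n}\norm{X_n^M(f-\pi_nf)}\leq\eps.
\]
\end{proposition}

\begin{proof}
Let $\cG_n$ be the class of real coordinates of the colors in $\cF_n$.  The
square array $\omega'$ splits into at most nine blocks with sides at most
$n/2$.  Each has the law of a block of $(\omega_{ij})_{i\leq n/2<j}$.  We use
this to transfer bounds from $\omega$ to $\omega'$.

\emph{Step 1: bilinear forms.}  If $u$ and $v$ are supported on different
halves of $[n]$, then $\langle u,X_n(f)v\rangle$ involves only $f_+$ or only
$f_-$, according to the order of the halves.  Thus \eqref{eq:W} implies that
\[
 T_n=n^{-1/2}\sup_{g\in\cG_n}\Bigl|\sum_{i,j}u_iv_jg(\omega'_{ij})\Bigr|
 \longrightarrow0
\]
in probability, for all sequences of real unit vectors.  At most $\eta^{-2}$ of
the numbers $|u_iv_j|$ exceed $\eta$.  The largest summand, measured in
$\ell_\infty(\cG_n)$, therefore has mean at most
\[
 9\eta\,\E\Psi_n+\eta^{-2}n^{-1/2}\E\Phi_n.
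\]
The variable $n^{-1/2}\Phi_n(\omega_{12})$ is at most $\Psi_n$ and tends to
zero in probability by \eqref{eq:W}.  Hence it tends to zero in mean, and so
does the largest summand.  Apply \eqref{eq:HJ} to the difference of two
independent copies of the sum, and then Jensen's inequality.  We get
$\E T_n\to0$, and therefore $w_n(\cG_n)\to0$.

\emph{Step 2: tails.}  Put $\chi(t)=\max\{-K,\min\{t,K\}\}$ and
$\theta(t)=t-\chi(t)$, and let these functions act on each real coordinate.
Then
\[
 |\theta f|^2\leq|f|^2-|\chi f|^2\leq|f|^2\one_{\{|f|>K\}}.
\]
By \eqref{eq:contraction}, Lemma~\ref{lem:entropy} applies to
$\cB_n=\chi\circ\cG_n$.  So the row averages of $|\chi f|^2$ are uniformly
close to their means.  Subtracting them from those in \eqref{eq:R} gives
\[
 \max_i\sup_{f\in\cF_n}\frac1n\sum_{j\neq i}|\theta f(\omega_{ij})|^2
 \leq\kappa(K)+o_{\PP}(1).
\]
Since $|f|\leq2K+|\theta f|$ and $K$ is arbitrary, $\Psi_n\to0$ in probability,
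and hence in mean.

After inserting random signs, the variable that defines
$r_n(\theta\circ\cG_n)$ is a norm of a sum of $n^2$ independent symmetric
vectors.  The largest summand has mean at most $9\E\Psi_n$.  By the last
display and \eqref{eq:HJ},
\[
 \limsup_nr_n(\theta\circ\cG_n)\leq C\kappa(K)^{1/2}.
\]
Also $w_n(\theta\circ\cG_n)\to0$ by \eqref{eq:contraction}.

\emph{Step 3: the net.}  Let $\nu$ map $\cB_n$ to a nearest point of the
$\eta$-net from Lemma~\ref{lem:entropy}.  By that lemma, the class
$\{g-\nu g:g\in\cB_n\}$ has $r_n\leq\eta+o(1)$, and its $w_n$ is at most
$2w_n(\cB_n)\to0$.  Define $\pi_nf=\nu\chi f-\E\nu\chi f$ coordinatewise.
These colors are bounded by $4K$, and there are $e^{o(n)}$ of them.  The
difference $f-\pi_nf$ is the centering of $\theta f+(\chi f-\nu\chi f)$.  Its
$L^2$ norm is at most $\kappa(K)^{1/2}+2\eta$, and Lemma~\ref{lem:stability}
gives
\[
 \sup_M\E\sup_f\norm{X_n^M(f-\pi_nf)}\leq C\bigl(\kappa(K)^{1/2}+\eta\bigr)+o(1).
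\]
Take $K$ large and $\eta$ small.
\end{proof}

\subsection{Sufficiency in Theorem~\ref{thm:triangular}}

We first reduce to bounded $\Psi_n$.  By \eqref{eq:R},
$\Psi_n\leq\varsigma+1$ with probability tending to one.  Hence the complement
of $\Omega_n=\{\Phi_n\leq(\varsigma+1)\sqrt n\}$ has $\mu_n$-measure
$o(n^{-2})$.  Let $\mu_n'$ be $\mu_n$ conditioned on $\Omega_n$, and put
$f'=f-\int f\,d\mu_n'$.  The two arrays of atoms can be coupled to agree with
probability tending to one.  By Cauchy--Schwarz the subtracted means are
uniformly $o(1/n)$, so they change the matrices by $o(1)$.  The isometry
$g\mapsto\mu_n(\Omega_n)^{-1/2}g\one_{\Omega_n}$ from $L^2(\mu_n')$ to
$L^2(\mu_n)$ sends $f'$ to within $o(1)$ of $f$, uniformly by \eqref{eq:U}.  By
\eqref{eq:free-bound}, the free models also change by $o(1)$.  Thus the
hypotheses and conclusions are unaffected, and we may apply
Proposition~\ref{prop:approximation}.  In particular, $\Psi_n\to0$ in
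probability.

Fix a test and $0<\eps<1$.  Proposition~\ref{prop:bounded} and a union bound
over $e^{o(n)}$ tuples give $\max_{\cN_n^d}\Delta_n\to0$, with summable
deviation probabilities.  The same statement for the coordinate polynomials
shows that the masked matrices of the colors $\pi_nf$ have norm at most
$2\varsigma+3$, again outside events of summable probability.  Put
\[
 \Theta_n=\max_{s\leq d}\sup_{f\in\cF_n}\norm{X_n^{M_{s,n}}(f-\pi_nf)}.
\]
Polynomials are Lipschitz on norm balls.  When these norm bounds hold and
$\Theta_n\leq1$, we get from \eqref{eq:free-bound} that
\begin{equation}
 \sup_{\cF_n^d}\Delta_n\leq\max_{\cN_n^d}\Delta_n+C_2(\Theta_n+\eps),
 \label{eq:assembly}
\end{equation}
where $C_2$ depends only on the test and on $\varsigma$.  For large $n$,
$\PP\{\Theta_n>\sqrt\eps\}\leq d\sqrt\eps$.  Let $n\to\infty$ and then
$\eps\to0$.\qed

\subsection{Necessity in Theorem~\ref{thm:triangular}}

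Test the polynomial $a_1xa_2$ with the companions $u_nu_n^*$ and $v_nv_n^*$.
Its norm is $|\langle u_n,X_n(f)v_n\rangle|$.  By \eqref{eq:free-bound}, the
norm of its free model is at most $2\varsigma/\sqrt n$.  This proves
\eqref{eq:W}.

For \eqref{eq:R}, fix $k$ and split the identity into $k$ coordinate
projections of rank at most $2n/k$.  Let $P$ be one of them, and write
$X=X_n(f)$, $x=x_n(f)$.  Decompose $xP=T+T'$ with
$T=\sum_\alpha B_\alpha P\otimes l_\alpha$ and
$T'=\sum_\alpha B_\alpha P\otimes l_\alpha^*$.  Then
\[
 T^*T=P\,\E[X^*X]\,P\otimes\one,\qquad
 \norm{T'}^2=\norm{\E XPX^*}\leq2\varsigma^2/k.
\]
Treat $x^*P$ in the same way.  Since $\E[X^*X+XX^*]=(1-1/n)\norm f_2^2\,I$, we
obtain for large $n$
\[
 \bigl\lVert P\bigl(x^*x+xx^*-\norm f_2^2\bigr)P\bigr\rVert
 \leq C\varsigma^2/\sqrt k.
\]
Now apply the finitely many tests $P(x^*x+xx^*-t)P$, with $t$ in a $1/k$-net of
$[0,\varsigma^2]$.  The $i$th diagonal entry of $X^*X+XX^*$ is
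$n^{-1}\sum_{j\neq i}|f(\omega_{ij})|^2$.  So the left side of \eqref{eq:R} is
at most $C\varsigma^2/\sqrt k+2/k+o_{\PP}(1)$.  Let $k\to\infty$.\qed

\section{Fixed classes at the fourth-moment threshold}
\label{sec:nested}

\subsection{Two preliminary estimates}

\begin{lemma}
\label{lem:rows}
Let $Y\geq0$ satisfy $\PP\{Y>t\}=O(t^{-2})$, and let $\eps>0$.  With
probability $1-O(n^{-3})$, at most three of $n$ independent copies of $Y$
exceed $n^{0.9}$, and the sum of the others is at most $n(\E Y+\eps)$.
\end{lemma}

\begin{proof}
Four copies exceed $n^{0.9}$ with probability $O((n\cdot n^{-1.8})^4)$.  The
truncated variables have variance $O(\log n)$, so Bernstein's inequality bounds
the other failure probability by $\exp(-cn^{0.1})$.
\end{proof}

Let $\cG$ be the class of real coordinates of $\cF$, and put
\[
 S_N(f)=\sum_{k\leq N}f(\omega_k),\qquad
 b_N=\E\sup_{g\in\cG}\Bigl|\sum_{k\leq N}\epsilon_kg(\omega_k)\Bigr|.
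\]
Suppose that $\Phi\in L^2$, so that $\E\max_{k\leq N}\Phi(\omega_k)=O(\sqrt N)$.
Symmetrization and \eqref{eq:HJ} then show, along any subsequence, that
\eqref{eq:M} is equivalent to $b_N=o(N^{3/4})$.  Likewise, tightness of
$N^{-3/4}\sup_f|S_N(f)|$ implies $b_N=O(N^{3/4})$.  As $b_N$ is nondecreasing,
it is enough to verify \eqref{eq:M} along the squares.

\subsection{Proof of Theorem~\ref{thm:nested}}

\paragraph{(a) implies (b).}
Use the tests $x_1$ and $x_1-x_2$, together with \eqref{eq:free-bound}.  One
may take $B=2$.

\paragraph{(b) implies (c).}
Entries are bounded by the operator norm.  So there is a constant $C$ with
$\Psi_n\leq C$, with probability tending to one in the first case and
eventually almost surely in the second.  In the first case
$n^2\mu\{\Phi>C\sqrt n\}\to0$, which is the required tail condition.  In the
second, the events $\{\Phi(\omega_{ij})>C\sqrt j\}$, $i<j$, are independent and
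only finitely many occur.  Their probabilities are therefore summable, which
means that $\E\Phi^4<\infty$.  In both cases $\Phi\in L^2$.

Let $n=2m$ and $N=m^2$.  Evaluate $X_n(h)$ on the constant unit vectors of the
two halves of $[n]$, in both orders.  For the $N$ atoms that join the halves,
this gives $N^{-3/4}|S_N(h)|\leq2\norm{X_n(h)}$.  Thus, along the squares,
\begin{equation}
 \sup_{h\in\cF\cup(\cF-\cF)}
 \bigl(N^{-3/4}|S_N(h)|-2B\norm h_2\bigr)_+\longrightarrow0
 \quad\text{in probability}.
 \label{eq:equicontinuity}
\end{equation}
In particular $b_N=O(N^{3/4})=o(N)$.  By contraction and
Lemma~\ref{lem:entropy}, every clipped class $\chi\circ\cG$ is totally bounded
in $L^2$.  Since $\Phi\in L^2$, so is $\cF$.  On a finite $\eta$-net of $\cF$
the sums $S_N$ are $O_{\PP}(\sqrt N)$.  By \eqref{eq:equicontinuity},
$N^{-3/4}\sup_f|S_N(f)|\leq2B\eta+o_{\PP}(1)$ along the squares.  This proves
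\eqref{eq:M}.

\paragraph{(c) implies (a), in probability.}
We check the hypotheses of Theorem~\ref{thm:triangular}.  The tail condition
gives $\Phi\in L^2$, and hence \eqref{eq:U}.  For each $\delta>0$ there is
$C_\delta$ with $b_k\leq C_\delta+\delta k^{3/4}$ for all $k$.  Let
$a_1\geq\cdots\geq a_N\geq a_{N+1}=0$ with $\sum a_k^2\leq1$ and $N=n^2$.
Summation by parts gives
\[
 \E\sup_{g\in\cG}\Bigl|\sum_ka_k\epsilon_kg(\omega_k)\Bigr|
 \leq\sum_k(a_k-a_{k+1})b_k
 \leq C_\delta+\delta\sum_ka_kk^{-1/4}
 \leq C_\delta+\delta\sqrt{2n}.
\]
The left side is invariant under permutations and sign changes of the
coefficients.  Hence $w_n(\cG)\to0$, and \eqref{eq:W} follows by symmetrization
and contraction.

For \eqref{eq:R}, Lemma~\ref{lem:entropy} handles the row averages of
$|\chi f|^2$.  The remainder $|f|^2-|\chi f|^2$ lies between $0$ and
$Y=\Phi^2\one_{\{\Phi>K\}}$.  By Lemma~\ref{lem:rows}, all row averages of $Y$
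are at most $\E Y+\eps+3\Psi_n^2$ with probability $1-O(n^{-2})$.  The tail
condition gives $\Psi_n\to0$ in probability, and $\E Y\to0$ as $K\to\infty$.
This proves \eqref{eq:R}.

\paragraph{(c) implies (a), almost surely.}
Now $\E\Psi_n^4\leq\E\Phi^4$, so Proposition~\ref{prop:approximation} applies
without changing $\mu$.  Borel--Cantelli, applied to the events
$\{\Phi(\omega_{ij})>\delta\sqrt j\}$ for each $\delta>0$, gives $\Psi_n\to0$
almost surely.  In view of \eqref{eq:assembly}, it suffices to show that
$\limsup_n\Theta_n\leq5\eps$ almost surely.

Fix one sequence of masks, and let $h=f-\pi_nf$, so that $|h|\leq\Phi+O(1)$.
Write $h=h'+h''$, where $h'$ and $h''$ are the centerings of
$h\one_{\{\Phi\leq n^{0.45}\}}$ and $h\one_{\{\Phi>n^{0.45}\}}$.  The
subtracted means are $O(n^{-1.35})$ and contribute $o(1)$ to the norms.  By
Lemma~\ref{lem:rows} for $Y=\Phi^2$, almost surely for large $n$ each row and
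column has at most three positions with $\Phi>n^{0.45}$.  The Schur test gives
\[
 \sup_f\norm{X_n^M(h'')}\leq3\Psi_n+o(1)\longrightarrow0
 \quad\text{almost surely}.
\]
By symmetrization and contraction, $Z_n=\sup_f\norm{X_n^M(h')}$ has mean at
most $4\eps$.  It is a supremum, over $f,u,v$, of sums of independent centered
variables that are bounded by $O(n^{-0.05})$ and have total variance $O(1/n)$.
By \eqref{eq:KR}, $\PP\{Z_n>5\eps\}\leq\exp(-cn^{0.05})$, which is
summable.\qed

\section{Consequences and scope}
\label{sec:consequences}

\subsection{The admissible number of independent colors}

Let $\xi$ be real and centered with variance one.  Let $W_1,\ldots,W_D$ be
independent symmetric matrices with zero diagonal and iid entries distributed
as $\xi/\sqrt n$ above it.  The number $D=D_n\geq1$ is arbitrary.

\begin{corollary}
\label{cor:span}
The family $\{\sum_st_sW_s:t\in\R^D,\ |t|=1\}$ is uniformly strong in
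probability if and only if
\[
 D=o(n)\qquad\text{and}\qquad
 n^2D\,\PP\{|\xi|>\eps\sqrt n\}\longrightarrow0\quad\text{for every }\eps>0.
\]
\end{corollary}

Thus a sixth moment permits every $D=o(n)$.  If
$\PP\{|\xi|>t\}\asymp t^{-\alpha}$ with $4<\alpha\leq6$, the exact range is
$D=o(n^{\alpha/2-2})$.

\begin{proof}
The atom is $\omega=(\xi_1,\ldots,\xi_D)$, and the colors are
$f_\pm=\langle t,\omega\rangle$.  Split $\xi$ into a bounded centered variable
and one of small variance.  The first part gives colors bounded in $L^4$, so
\eqref{eq:U} holds.

For necessity, \eqref{eq:W} with $u=e_1$ and $v=e_2$ says that
$n^{-1}\sum_{s\leq D}\xi_s^2\to0$.  The law of large numbers forces $D=o(n)$.
The tail condition follows from $\Psi_n\to0$.

Conversely, $\E\sum_s|\langle u,W_sv\rangle|^2\leq2D/n$ gives \eqref{eq:W}.
Let $\Xi_i$ be the $(n-1)\times D$ matrix with rows $\omega_{ij}$.  Condition
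\eqref{eq:R} says that $\max_i\norm{n^{-1}\Xi_i^{\mathsf T}\Xi_i-I}\to0$.  With
probability tending to one, no entry exceeds $\sqrt n$.  The hypothesis gives
$\PP\{|\xi|>t\}=O(t^{-4})$, so $\E\xi\one_{\{|\xi|\leq\sqrt n\}}=O(n^{-3/2})$.
We may therefore replace $\Xi_i$ by $\Xi_i'+\Xi_i''$, whose entries are the
centerings of $\xi\one_{\{|\xi|\leq K\}}$ and
$\xi\one_{\{K<|\xi|\leq\sqrt n\}}$.  By \eqref{eq:tall} and a union bound,
$n^{-1}\Xi_i'^{\mathsf T}\Xi_i'$ is uniformly close to
$\operatorname{Var}(\xi\one_{\{|\xi|\leq K\}})I$.  It remains to show that
$n^{-1/2}\E\max_i\norm{\Xi_i''}$ is small for large $K$.

Separate the rows $j>i$ from the rows $j<i$.  This gives two families, each
consisting of independent matrices.  In each family, place the matrices side by
side, $\lfloor n/D\rfloor$ at a time, and complete them to $m\leq3D$
independent $n\times n$ iid matrices.  Symmetrize, so that the entries become
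$\epsilon\xi\one_{\{K<|\xi|\leq\sqrt n\}}$, and apply Theorem~\ref{thm:seginer}
in $\ell_\infty^m$.  Bounding the maximum by the Euclidean norm gives
$w\leq\sqrt m=o(\sqrt n)$.

To estimate $\rho$, apply Lemma~\ref{lem:rows} with
$Y=\xi^2\one_{\{|\xi|>K\}}$ to the $mn$ rows.  The exceptional event has
probability $O(1/n)$, and no row is longer than $n$.  The largest of the $mn^2$
entries, divided by $\sqrt n$, is at most one and tends to zero in probability.
Hence $\limsup_n\rho/\sqrt n\leq(\E Y)^{1/2}$, which tends to zero as
$K\to\infty$.
\end{proof}

\subsection{Infinite-dimensional atoms}

A centered random vector $V$ in a separable real Banach space defines the class
of colors $f_\pm=\varphi(V)$, $\norm\varphi\leq1$.

\begin{corollary}
\label{cor:examples}
In the nested model, with almost-sure convergence, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every Donsker class of colors with envelope in $L^4$ is uniformly strong.
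\item Let $1\leq p<\infty$.  Every centered $V\in L^4(\ell_p)$ defines a
uniformly strong class if and only if $p\geq4/3$.
\item Let $\mu$ be uniform on $[0,1]^k$.  The colors $(g,g)$ with $g$ real,
centered and $1$-Lipschitz form a uniformly strong class if and only if
$k\leq3$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case we have to decide \eqref{eq:M}.  In (i), the supremum of the sums
is $O_{\PP}(\sqrt N)$.

For $p\geq4/3$ the space $\ell_p$ has type $4/3$, so
$\E\norm{\sum_{k\leq N}V_k}\leq CN^{3/4}\norm V_{L^{4/3}}$.  Approximating $V$
by centered simple vectors improves this to $o(N^{3/4})$, as in \cite{dA81}.
For $p<4/3$, take $V=\epsilon e_J$ with $\PP\{J=j\}$ proportional to
$j^{-1-\gamma}$, where $\gamma>0$ and $p(1+\gamma)<4/3$.  The number of indices
drawn exactly once in $N$ trials has mean of order $N^{1/(1+\gamma)}$ and
variance $O(N)$.  So with probability tending to one the sum has norm at least
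$cN^{1/(p(1+\gamma))}$, and \eqref{eq:M} fails.

In (iii), \eqref{eq:M} says that the Kantorovich distance between $\mu$ and the
empirical measure is $o_{\PP}(N^{-1/4})$.  Its mean is $O(N^{-1/s})$ for every
$s>\max\{k,2\}$ \cite{Dud69}.  By a volume count, every measure on $N$ points
is at distance at least $cN^{-1/k}$ from $\mu$.
\end{proof}

For $k\geq5$, the vector $V=(g(\omega))_g$ in (iii) has $\rho=O(\sqrt n)$ and
$w\geq cn^{1-2/k}$.  So the term $w$ cannot be dropped from
Theorem~\ref{thm:seginer}.

\subsection{What is not claimed}

The polynomial and its coefficient size are fixed.  The atoms are iid, and
spatial inhomogeneity enters only through masks and companions.  The masks are
arbitrary but deterministic.  There is no uniformity over all masks, because a
mask that cancels the phases of the entries produces a norm of order $\sqrt n$.
Finally, \eqref{eq:U} excludes sparse normalizations from
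Theorem~\ref{thm:triangular}, although Theorem~\ref{thm:seginer} covers them.

\appendix
\section{Statements of the external inputs}
\label{app:inputs}

\subsection{Sums of independent vectors}

We use the following facts from \cite{LT91}.  Inserting random signs into a sum
of independent centered vectors changes its expected norm by a factor of at
most two (Lemma~6.3).  Multiplying the terms of a Rademacher sum by numbers in
$[-1,1]$ does not increase its expected norm (Theorem~4.4).  If $\psi$ is
$1$-Lipschitz and $\psi(0)=0$, then
$\E\sup_{t\in T}|\sum_k\epsilon_ka_k\psi(t_k)|
\leq2\E\sup_{t\in T}|\sum_k\epsilon_ka_kt_k|$ (Theorem~4.12).  The expected
maximum of $N$ centered jointly Gaussian variables at mutual $L^2$ distance at
least $\eta$ is at least $c\eta\sqrt{\log N}$ (Sudakov, Theorem~3.18).

A Rademacher sum $S=\sum_e\epsilon_ey_e$, with weak variance
$|(y_e)|_{\rm w}^2$, satisfies (Theorem~4.7)
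\begin{equation}
 \PP\{\norm S>2\E\norm S+t\}\leq4\exp\bigl(-t^2/(8|(y_e)|_{\rm w}^2)\bigr).
 \label{eq:rademacher}
\end{equation}
For independent symmetric vectors $Y_e$ with sum $S$ (Proposition~6.8),
\begin{equation}
 \PP\{\norm S>t\}\leq\tfrac1{24}
 \quad\Longrightarrow\quad
 \E\norm S\leq6\,\E\max_e\norm{Y_e}+6t.
 \label{eq:HJ}
\end{equation}

Let $Z$ be a countable supremum of sums $\sum_eg_e(Y_e)$, where the $Y_e$ are
independent.  Suppose that the terms are centered and bounded by $b$, and that
each sum has variance at most $s^2$.  Talagrand's inequality, in the form of
\cite[Theorem~1.1]{KR05}, states that
\begin{equation}
 \PP\{Z\geq\E Z+t\}\leq\exp\bigl(-t^2/(2s^2+4b\,\E Z+3bt)\bigr).
 \label{eq:KR}
\end{equation}

Let $\Xi$ be an $N\times D$ matrix with iid centered entries of variance one,
bounded by $K$.  By \cite[Theorem~4.6.1]{Ver18}, with probability at least
$1-2e^{-t^2}$,
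\begin{equation}
 \norm{N^{-1}\Xi^{\mathsf T}\Xi-I}\leq C_K\max\{\delta,\delta^2\},
 \qquad\delta=(\sqrt D+t)/\sqrt N.
 \label{eq:tall}
\end{equation}

\subsection{Free comparison and linearization}
\label{app:free}

Let $Z=Z_0+\sum_eZ_e$ be a self-adjoint $N\times N$ matrix, where $Z_0$ is
deterministic and the $Z_e$ are independent, centered and self-adjoint with
$\norm{Z_e}\leq R$.  Put $\sigma^2=\norm{\E(Z-Z_0)^2}$, and let $v^2$ be the
norm of the covariance matrix of the entries.  Let $Z^\free$ be the
semicircular matrix with the same mean and covariance.  Spectrum universality
\cite[Section~2.2]{BvH24} and \cite[Theorem~2.2]{BCSvH24} give, with
probability at least $1-(N+1)e^{-t}$,
\begin{equation}
 d_{\rm H}(\Spec Z,\Spec Z^\free)\leq
 C\bigl(\sqrt{v\sigma}(\log N)^{3/4}+v\sqrt t
 +R^{1/3}\sigma^{2/3}t^{2/3}+Rt\bigr).
 \label{eq:spectra}
\end{equation}
Moment universality \cite[Section~2.2]{BvH24} and \cite[Theorem~2.7]{BBvH23}
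give
\begin{equation}
 \Bigl|(\E\tr Z^{2p})^{1/2p}
 -\bigl((\tr\otimes\tau)(Z^\free)^{2p}\bigr)^{1/2p}\Bigr|
 \leq C\bigl(Rp^2+p^{3/4}\sqrt{v\sigma}\bigr).
 \label{eq:moments}
\end{equation}

Finally, let $(y_k)$ and $(z_k)$ be finite self-adjoint tuples in unital
$C^*$-algebras.  Suppose that
\[
 \Spec\Bigl(a_0\otimes\one+\sum_ka_k\otimes z_k\Bigr)\subseteq
 \Spec\Bigl(a_0\otimes\one+\sum_ka_k\otimes y_k\Bigr)
\]
for all self-adjoint matrices $a_k$ of every size.  The linearization theorem
\cite[Theorem~2.2]{HT05} states that $y_k\mapsto z_k$ extends to a unital
$*$-homomorphism of the generated $C^*$-algebras.

{\footnotesize
\begin{thebibliography}{BCSvH24}

\bibitem[And13]{And13} G.~W. Anderson, Convergence of the largest singular
value of a polynomial in independent Wigner matrices, \emph{Ann. Probab.} 41
(2013).

\bibitem[BY88]{BY88} Z.~D. Bai and Y.~Q. Yin, Necessary and sufficient
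conditions for almost sure convergence of the largest eigenvalue of a Wigner
matrix, \emph{Ann. Probab.} 16 (1988).

\bibitem[BBvH23]{BBvH23} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel,
Matrix concentration inequalities and free probability, \emph{Invent. Math.}
234 (2023).

\bibitem[BCSvH24]{BCSvH24} A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder and
R.~van Handel, Matrix concentration inequalities and free probability II.
Two-sided bounds and applications, arXiv:2406.11453.

\bibitem[BC17]{BC17} S.~T. Belinschi and M.~Capitaine, Spectral properties of
polynomials in independent Wigner and deterministic matrices, \emph{J. Funct.
Anal.} 273 (2017).

\bibitem[BvH24]{BvH24} T.~Brailovskaya and R.~van Handel, Universality and
sharp matrix concentration inequalities, \emph{Geom. Funct. Anal.} 34 (2024).

\bibitem[CGvH24]{CGvH24} C.-F. Chen, J.~Garza-Vargas and R.~van Handel, A new
approach to strong convergence II. The classical ensembles, arXiv:2412.00593.

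\bibitem[Che78]{Che78} S.~Chevet, S\'eries de variables al\'eatoires
gaussiennes \`a valeurs dans $E\hat\otimes_\eps F$, \emph{S\'eminaire sur la
G\'eom\'etrie des Espaces de Banach} (1977--1978), Exp.~19.

\bibitem[dA81]{dA81} A.~de Acosta, Inequalities for $B$-valued random vectors
with applications to the strong law of large numbers, \emph{Ann. Probab.} 9
(1981).

\bibitem[Dud69]{Dud69} R.~M. Dudley, The speed of mean Glivenko--Cantelli
convergence, \emph{Ann. Math. Statist.} 40 (1969).

\bibitem[EMM20]{EMM20} O.~Etesami, S.~Mahloujifar and M.~Mahmoody,
Computational concentration of measure: optimal bounds, reductions, and more,
\emph{Proc. SODA} (2020).

\bibitem[FKS89]{FKS89} J.~Friedman, J.~Kahn and E.~Szemer\'edi, On the second
eigenvalue of random regular graphs, \emph{Proc. STOC} (1989).

\bibitem[GZ84]{GZ84} E.~Gin\'e and J.~Zinn, Some limit theorems for empirical
processes, \emph{Ann. Probab.} 12 (1984).

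\bibitem[HT05]{HT05} U.~Haagerup and S.~Thorbj\o rnsen, A new application of
random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group, \emph{Ann.
of Math.} 162 (2005).

\bibitem[KR05]{KR05} T.~Klein and E.~Rio, Concentration around the mean for
maxima of empirical processes, \emph{Ann. Probab.} 33 (2005).

\bibitem[LS24]{LS24} R.~Lata{\l}a and M.~Strzelecka, Operator
$\ell_p\to\ell_q$ norms of random matrices with iid entries, arXiv:2401.09814.

\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach
Spaces}, Springer, 1991.

\bibitem[LL26]{LL26} Z.~Lin and H.~Lu, Sharp fiber comparisons for random
tensors, arXiv:2610.39389.

\bibitem[LP26]{LP26} K.~Lucca and L.~Pesenti, Norm bounds for sparse random
tensors and spectral gap of random hypergraphs, arXiv:2607.07308.

\bibitem[Mar86]{Mar86} K.~Marton, A simple proof of the blowing-up lemma,
\emph{IEEE Trans. Inform. Theory} 32 (1986).

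\bibitem[Mel26]{Mel26} R.~Meller, Two-sided estimates for the spectral norm of
matrices with independent entries, arXiv:2612.28522.

\bibitem[Pis14]{Pis14} G.~Pisier, Random matrices and subexponential operator
spaces, \emph{Israel J. Math.} 203 (2014).

\bibitem[Seg00]{Seg00} Y.~Seginer, The expected norm of random matrices,
\emph{Combin. Probab. Comput.} 9 (2000).

\bibitem[Tal95]{Tal95} M.~Talagrand, Concentration of measure and isoperimetric
inequalities in product spaces, \emph{Publ. Math. IH\'ES} 81 (1995).

\bibitem[Ver18]{Ver18} R.~Vershynin, \emph{High-Dimensional Probability},
Cambridge University Press, 2018.

\bibitem[XZ26]{XZ26} Y.~Xiang and Z.~Zhang, Fourth-moment strong universality
for finite-type transpose-correlated random matrices, arXiv preprint, September
2026.

\bibitem[ZZ26]{ZZ26} Z.~Zhou and Y.~Zhu, Sharp spectral norm concentration and
regularization of sparse random tensors, arXiv:2609.20520.

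\end{thebibliography}
}

\end{document}
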